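# Learning Smooth NMPC with Stability Conditions Quadratic in the Approximation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can replace nonlinear model predictive control (NMPC) if the constraints are tightened against its approximation error $\bar e$. In existing designs of this kind, the tightening is of first order in $\bar e$. This paper makes both the tightening and the stability condition of second order, for an exactly known model with Lipschitz Jacobian, quadratic costs and standard terminal ingredients. The network predicts the inputs, states and transformed constraint slacks of an optimal plan with uniform error at most $\bar e$. A closed-form layer then corrects the prediction using one banded matrix factorization. Under explicit smallness conditions on $\bar e^2$, a dual-mode controller satisfies the constraints exactly and stabilizes the origin exponentially. No convexity, constraint qualification or second-order optimality condition is needed. For a fixed horizon and a suitable switching level, the closed-loop cost exceeds the value of the tightened problem by $O(\bar e^2\ln(1/\bar e))$. For horizon $N$ and dynamics with Lipschitz constant $v>1$, the admissible error grows from order $v^{-N}$ to order $N^{-1/4}v^{-N/2}$. Examples show that applying a predicted input directly cannot achieve second order, and that neither exponent can be improved by a deterministic layer that uses the same labels and knows the model only through polynomially many (in $N$) evaluations.

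**Keywords:** Model predictive control; Neural networks; Constraint tightening; Exponential stability; Suboptimality

## 1 Introduction

Nonlinear model predictive control (NMPC) handles nonlinear dynamics and hard constraints by solving an optimal control problem at every sampling instant [2]. When this is too slow, the solution map can be learned offline by a deep neural network (DNN). The approximation error must then be kept from causing constraint violation or instability. Three approaches to this are relevant here.

The first treats the error as an input disturbance. Hertneck et al. [3] approximate a robust NMPC and validate the error statistically, and deterministic error bounds are developed in [4, 5]. For linear systems, Li and You [6] bound the required network size. Yu et al. [1] use Lipschitz-based tightening and prove asymptotic stability of a dual-mode controller under a smallness condition on the error bound $\bar e$ [1, Theorem 6]. In all of these designs the tightening is proportional to $\bar e$. If the dynamics have Lipschitz constant $v>1$, the conditions of [1, 5] require $\bar e=O(v^{-N})$ for horizon $N$. Tube-based designs avoid this decay by assuming incremental stabilizability.

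The second approach checks the predicted input sequence online and falls back on a stored one when the check fails [7]. It needs no error bound, but it must be initialized with a feasible sequence.

The third approach corrects the prediction with the model, and it is the closest to this paper. Vaupel et al. [8] solve one quadratic program, which need not restore the nonlinear constraints. Ghezzi et al. [9] show that one Newton step reduces the suboptimality of a learned rollout quadratically in the policy error. Wang, Margellos and Cannon [10] iterate quadratic programs that converge quadratically to a feasible sequence, locally and under the linear independence constraint qualification (LICQ). They also prove practical stability, given feasibility and a bound on the suboptimality. Quadratic error reduction is therefore a known phenomenon. The question addressed here is whether it can be obtained in closed form, with exact constraint satisfaction and stability, on the whole feasible set and without regularity of the optimizer.

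This paper gives a positive answer. The following contributions hold for an exact model with Lipschitz Jacobian and a network with a uniform error bound.

(i) The tightening and the stability condition of [1, Theorem 6] become quadratic in $\bar e$, and the conclusion is strengthened to exponential stability with a cost bound (Theorems 1 and 2). For sufficiently small errors, the switching can be removed (Theorem 3). If the dynamics are only $C^1$, as in [1], the same theorems hold with $o(\bar e)$ in place of $O(\bar e^2)$.

(ii) The gain does not come from rescaling the training targets. They are bounded, and for $C^2$ data they can be chosen Lipschitz uniformly in $\bar e$ near a unique, strongly regular solution (Proposition 1).

(iii) A first-order loss is unavoidable in general when the predicted input is applied directly (Theorem 4). For the labels used here, the square-root dependence on the constraint margin and the rate $v^{-N/2}$ are optimal among deterministic layers with few model evaluations (Theorem 5).

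The price, relative to [1], is a longer network output, $N$ online evaluations of the model and its Jacobian, and one block-tridiagonal factorization.

The construction borrows several ideas. The layer is a variant of Dikin's ellipsoidal step [11], with weights supplied by the network. The slack transformation inverts the smoothing function of Chen and Harker [12], and measuring slack errors multiplicatively is in the spirit of log-domain interior-point methods [13, 14]. Learned slacks also appear in [15], where they initialize a projection. The closed-loop arguments follow robust, suboptimal and dual-mode NMPC [16–18].

Section 2 states the problem. Section 3 constructs and analyzes the controller. Section 4 evaluates the conditions on the benchmark of [1], and Section 5 gives conclusions.

### 1.1 Notations and Basic Definitions

The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2:=x^\top Qx$. The Jacobian of a map $g$ is $g'$. Inequalities and scalar functions act on vectors componentwise, and a scalar added to a vector is added to each component. The $i$th coordinate of a state $x$ is $x^{(i)}$. Unless stated otherwise, constants in $O(\cdot)$ may depend on the problem data, including $N$, but not on $\bar e$.

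## 2 Problem Statement

### 2.1 Nonlinear Model Predictive Control

Consider the system

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathcal X\subset\mathbb R^{n_x},\quad u_k\in\mathcal U\subset\mathbb R^{n_u},\tag{1}$$

whose state is measured exactly. Let $Q,R,P\succ0$ and $\alpha>0$, and define

$$\ell(x,u):=\|x\|_Q^2+\|u\|_R^2,\qquad V_f(x):=\|x\|_P^2,\qquad \mathcal X_f:=\{x\mid V_f(x)\le\alpha\}.$$

**Assumption 1.** The map $f$ has a uniformly continuous Jacobian and $f(0,0)=0$. For each $u\in\mathcal U$, the map $f(\cdot,u)$ is $v$-Lipschitz.

**Assumption 2.** The sets $\mathcal X=\{x\mid g^x(x)\ge0\}$ and $\mathcal U=\{u\mid g^u(u)\ge0\}$ are compact. The maps $g^x,g^u$ have $1$-Lipschitz components and $1$-Lipschitz Jacobians.

**Assumption 3.** There are a matrix $K$ and a number $m_f>0$ such that, for all $x\in\mathcal X_f$,

$$V_f(f(x,Kx))\le V_f(x)-\ell(x,Kx),\qquad g^x(x)\ge m_f,\qquad g^u(Kx)\ge m_f.\tag{2}$$

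Every system considered in [1] can be put in this form. A map that is $C^1$ near $\mathcal X\times\mathcal U$ satisfies Assumption 1, for some $v$, after a cutoff outside that set. Every compact set is described by a smooth function that has bounded derivatives and is positive on the interior, and scaling then gives Assumption 2. For a polytope one can use the facet inequalities with unit normals. If the origin is interior to both sets and the linearization there is stabilizable, Assumption 3 holds for suitable $P,K$ and small $\alpha$ [1, Lemma 1].

A *plan* is a vector

$$z=(\bar u_0,\bar x_1,\bar u_1,\dots,\bar x_{N-1},\bar u_{N-1},\bar x_N).$$

Its *stages* are $z_0=\bar u_0$, $z_i=(\bar x_i,\bar u_i)$ for $0<i<N$, and $z_N=\bar x_N$. Given the current state $\bar x_0:=x$, the cost and the defect of the plan are

$$J(x,z):=\|x\|_Q^2+\|z\|_M^2,\qquad E_x(z):=\big(\bar x_{i+1}-f(\bar x_i,\bar u_i)\big)_{i=0}^{N-1},$$

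where $M:=\operatorname{diag}(R,Q,R,\dots,Q,R,P)$. Put

$$\lambda_P:=\lambda_{\max}(P),\quad \lambda_M:=\lambda_{\max}(M),\quad q:=\frac{\lambda_{\min}(Q)}{\lambda_P},\quad \bar V:=N\max_{\mathcal X\times\mathcal U}\ell+\alpha .$$

Inequality (2) implies $P\succeq Q$, so $qV_f(x)\le\|x\|_Q^2\le V_f(x)$ for all $x$.

Let $c(z)\in\mathbb R^p$ stack $g^u(\bar u_i)$ for $0\le i<N$, $g^x(\bar x_i)$ for $0<i<N$, and the terminal row $(\alpha-V_f(\bar x_N))/(2\lambda_P)$.

**Problem 1.**
$$V^0(x):=\min_z\ J(x,z)\quad\text{s.t.}\quad E_x(z)=0,\quad c(z)\ge0 .$$

For $x\in\mathcal X$, every feasible plan costs at most $\bar V$.

### 2.2 The Linearization Error

By Assumption 1 there is a function $\omega$ with

$$\|f(y+d)-f(y)-f'(y)d\|\le\omega(\|d\|)\tag{3}$$

for all $y,d$, such that $\omega(r)/r$ is positive, nondecreasing and tends to zero as $r\downarrow0$. If $f'$ is $L$-Lipschitz with $L>0$, one can take $\omega(r)=Lr^2/2$.

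The nonlinear parts of different blocks of $E_x$ depend on disjoint groups of variables, and the same is true of $c$. Summing the squared remainders over the blocks gives

$$\begin{aligned}\|E_x(z+d)-E_x(z)-E_x'(z)d\|&\le\omega(\|d\|),\\ \|c(z+d)-c(z)-c'(z)d\|&\le\|d\|^2/2 .\end{aligned}\tag{4}$$

Neither bound depends on $N$. This is the reason for predicting the states together with the inputs.

### 2.3 The General Idea

Suppose that a prediction lies within $\bar e$ of a good feasible plan. By (4), that plan satisfies the problem linearized at the prediction up to a higher-order error. Finding such a point ordinarily requires an iterative method for inequalities.

If the slacks of the good plan are known up to a small *relative* error, the inequalities can be replaced by one ellipsoid. The ellipsoid contains the good plan, all of its points are almost feasible, and optimization over it has a closed form. The difficulty is that the slacks may be of order $\bar e^2$, far below the accuracy of the network. They are therefore learned in coordinates in which an additive error $\bar e$ produces a small relative error.

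## 3 Learning the NMPC

Assumptions 1–3 hold throughout this section, and an error bound $\bar e>0$ is prescribed.

### 3.1 NMPC with Tightened Constraints

Define

$$\delta:=4\bar e^2,\qquad \zeta:=\omega(2\bar e),\qquad \Delta_i:=2\zeta\sum_{l=0}^{i-1}v^l\quad(0\le i\le N).\tag{5}$$

In particular $\Delta_0=0$.

**Lemma 1 (State Deviation).** *If $x\in\mathcal X$, $c(z)\ge0$ and $\|E_x(z)\|\le2\zeta$, there is a plan $\tilde z$ with $E_x(\tilde z)=0$ and $\|\tilde z_i-z_i\|\le\Delta_i$ for $0\le i\le N$.*

*Proof.* Apply the inputs of $z$, which lie in $\mathcal U$, to system (1) from $\tilde x_0=x$. The resulting states satisfy $\|\tilde x_{i+1}-\bar x_{i+1}\|\le v\|\tilde x_i-\bar x_i\|+2\zeta$, and induction gives the bound. $\square$

The margins are $t_{-1}:=0$ and

$$t_i:=\sum_{l=0}^{i}(6\bar e^2+\Delta_l)\quad(0\le i<N),\qquad t_N:=6\bar e^2+\sqrt{\alpha/\lambda_P}\,\Delta_N .\tag{6}$$

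Let $\boldsymbol t\in\mathbb R^p$ have the entry $t_i$ in every row of $c$ that belongs to stage $i$.

**Problem 2.**
$$V(x):=\min_z\ J(x,z)\quad\text{s.t.}\quad E_x(z)=0,\quad c(z)\ge\boldsymbol t .$$

Let $\mathcal F$ be the set of $x\in\mathcal X$ at which Problem 2 is feasible. The margins will be required to fit the terminal ingredients:

$$t_{N-1}\le m_f,\qquad 2\lambda_Pt_N\le q\alpha .\tag{7}$$

Both inequalities hold for small $\bar e$.

### 3.2 Design of the Approximate NMPC

#### 3.2.1 Training Labels

The function $\psi(s):=s-\delta/s$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, with inverse $\psi^{-1}(w)=(w+\sqrt{w^2+4\delta})/2$. The *label* of a feasible plan $z^*$ of Problem 2 is $(z^*,w^*)$, where

$$s^*:=c(z^*)-\boldsymbol t+\delta\ \ge\delta,\qquad w^*:=\psi(s^*).\tag{8}$$

Since $-1\le w^*\le s^*$, the labels stay bounded as $\bar e\to0$. The DNN $h(x)=(\hat z,\hat w)$ is trained on such labels. Its architecture plays no role below.

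**Assumption 4.** For a fixed $\epsilon\ge0$ and every $x\in\mathcal F$, there is a feasible plan $z^*$ of Problem 2 with

$$J(x,z^*)\le V(x)+\epsilon,\qquad \|h(x)-(z^*,w^*)\|\le\bar e .$$

This is the counterpart of the error bound in [1], and $\epsilon=0$ corresponds to optimal training plans. The plan $z^*$ need not be unique or stationary.

The slacks are recovered as $\hat s_j:=\max\{\delta,\psi^{-1}(\hat w_j)\}$.

**Lemma 2 (Relative Slack Error).** *If $\|\hat w-w^*\|\le\bar e$, then $\sum_j(s_j^*/\hat s_j-1)^2\le(5/16)^2$.*

*Proof.* Let $e_j:=|\hat w_j-w_j^*|$. Since $s_j^*\ge\delta$ and $\psi$ is increasing, $|\psi(\hat s_j)-\psi(s_j^*)|\le e_j$. With $r:=\sqrt{s_j^*/\hat s_j}$ and $G:=\sqrt{s_j^*\hat s_j}$,

$$\psi(s_j^*)-\psi(\hat s_j)=(r-1/r)(G+\delta/G).$$

The last factor is at least $2\sqrt\delta=4\bar e$. Hence $|r-1/r|\le e_j/(4\bar e)\le1/4$, which also gives $r\le5/4$. Therefore $|r^2-1|=r|r-1/r|\le5e_j/(16\bar e)$. Square and sum over $j$. $\square$

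#### 3.2.2 The Output Layer

For a correction $d$ of the predicted plan, let $s(d):=c(\hat z)+c'(\hat z)d-\boldsymbol t+\delta$ and

$$W(d):=\frac{\|d\|^2}{4\bar e^2}+\frac{\|E_x(\hat z)+E_x'(\hat z)d\|^2}{\zeta^2}+\sum_{j=1}^p\Big(\frac{s_j(d)}{\hat s_j}-1\Big)^2.\tag{9}$$

With $\kappa:=4\lambda_M\bar e^2$, the layer returns $z^{\rm nn}:=\hat z+d^{\rm nn}$, where

$$d^{\rm nn}:=\arg\min\{\,2\hat z^\top Md+\kappa W(d)\mid W(d)\le1\,\}.\tag{10}$$

The approximate NMPC law $\pi(x)$ is the first input of $z^{\rm nn}$.

Problem (10) has an explicit solution. Write $W(d)=W_c+\|d-d_c\|_H^2$, where $d_c$ is the least-squares minimizer of (9). The first term of (9) makes $H$ positive definite, whatever the rank of $c'(\hat z)$. If $W_c\le1$, completing the square shows that $d^{\rm nn}$ is the projection, in the norm $\|\cdot\|_H$, of $d_c-H^{-1}M\hat z/\kappa$ onto the ball with center $d_c$ and radius $\sqrt{1-W_c}$. Thus

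$$d^{\rm nn}=d_c-\min\Big\{\frac1\kappa,\ \frac{\sqrt{1-W_c}}{\|H^{-1}M\hat z\|_H}\Big\}H^{-1}M\hat z,\tag{11}$$

with $d^{\rm nn}=d_c$ if $\hat z=0$. Only consecutive stages are coupled in (9), so $H$ is block tridiagonal. Formula (11) needs one Cholesky factorization and two right-hand sides, and its operation count is linear in $N$.

**Lemma 3 (Properties of the Layer).**

*1) If $W(d)\le1$, then $z=\hat z+d$ satisfies $\|E_x(z)\|\le2\zeta$ and $c(z)\ge\boldsymbol t-6\bar e^2$.*

*2) Let Assumption 4 hold and $x\in\mathcal F$. Then $W(z^*-\hat z)\le3/4$, so the layer is well defined, and*

$$J(x,z^{\rm nn})\le V(x)+\epsilon+3\lambda_M\bar e^2 .$$

*Proof.* 1) Every summand of (9) is at most one. Hence $\|d\|\le2\bar e$, the linearized defect has norm at most $\zeta$, and $s(d)\ge0$. By (4), $\|E_x(z)\|\le\zeta+\omega(2\bar e)=2\zeta$ and $c(z)\ge\boldsymbol t-\delta-2\bar e^2=\boldsymbol t-6\bar e^2$.

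2) Let $d^*:=z^*-\hat z$. Since $\|d^*\|\le\bar e$, the first term of $W(d^*)$ is at most $1/4$. Since $E_x(z^*)=0$ and $\omega(\bar e)\le\zeta/2$, the second is at most $1/4$ by (4). Also by (4), $\|s(d^*)-s^*\|\le\bar e^2/2=\delta/8$. Lemma 2, the bound $\hat s_j\ge\delta$ and the triangle inequality show that the third term is at most $(5/16+1/8)^2<1/4$.

For the cost, note that $\|d\|_M^2\le\kappa W(d)$ for all $d$. Comparing $d^{\rm nn}$ with $d^*$ in (10) gives

$$\begin{aligned}J(x,z^{\rm nn})&\le J(x,\hat z)+2\hat z^\top Md^{\rm nn}+\kappa W(d^{\rm nn})\\&\le J(x,\hat z)+2\hat z^\top Md^*+\kappa W(d^*)\\&\le J(x,z^*)+3\kappa/4 .\end{aligned}$$

Assumption 4 completes the proof. $\square$

**Remark 1 (Role of the Slack Outputs).** One could drop $\hat w$ and minimize $J(x,\hat z+d)$ subject to $\|d\|\le2\bar e$, $\|E_x(\hat z)+E_x'(\hat z)d\|\le\zeta$ and $s(d)\ge0$. The proof above shows that this convex set contains $d^*$ and that its points satisfy the conclusion of part 1). Theorems 1 and 2 therefore hold for this variant as well. The slack outputs serve to replace the convex program by formula (11).

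### 3.3 Constraint Satisfaction and Stability Analysis

#### 3.3.1 Recursive Feasibility

Call a plan $\tilde z$ *admissible at* $x$ if $E_x(\tilde z)=0$, its constraint rows of stage $i$ are at least $t_{i-1}$ for $0\le i<N$, and $\tilde x_N\in\mathcal X_f$.

**Lemma 4 (Shifted Plan).** *Let (7) hold.*

*1) If $\tilde z$ is admissible at $x$, then $\tilde u_0\in\mathcal U$, $\tilde x_1\in\mathcal F$ and $V(\tilde x_1)\le J(x,\tilde z)-\ell(x,\tilde u_0)$.*

*2) $\mathcal X_f\subseteq\mathcal F$, and with $\sigma:=\bar V/(q\alpha)$,*

$$\|x\|_Q^2\le V(x)\le\sigma\|x\|_Q^2\qquad(x\in\mathcal F).\tag{12}$$

*Proof.* Let $y\in\mathcal X_f$. By (2) and (7), the pair $(y,Ky)$ meets each of the margins $t_0,\dots,t_{N-1}$. Moreover $V_f(f(y,Ky))\le(1-q)\alpha$, so the successor meets the terminal margin $t_N$.

1) The rows of stage $0$ give $\tilde u_0\in\mathcal U$, and those of stage $1$ give $\tilde x_1\in\mathcal X$. Shift $\tilde z$ by one stage and append one step of the terminal law. For $i<N-1$, the new stage $i$ comes from the old stage $i+1$ and has margin $t_i$. The last two stages meet their margins by the observation above. The shifted plan is thus feasible for Problem 2 at $\tilde x_1$, and (2) bounds its cost by $J(x,\tilde z)-\ell(x,\tilde u_0)$.

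2) For $x\in\mathcal X_f$, the plan generated by the terminal law is feasible. By (2) it costs at most $V_f(x)\le\|x\|_Q^2/q\le\sigma\|x\|_Q^2$. For $x\in\mathcal F\setminus\mathcal X_f$, we have $\|x\|_Q^2>q\alpha$ and $V(x)\le\bar V$. The lower bound follows from the definition of $J$. $\square$

#### 3.3.2 Constraint Satisfaction

The loss per step will be

$$\gamma:=\epsilon+3\lambda_M\bar e^2+2\Big(\lambda_M\bar V\sum_{i=1}^N\Delta_i^2\Big)^{1/2}.\tag{13}$$

**Theorem 1 (Constraint Satisfaction).** *Let Assumptions 1–4 and (7) hold, and let $x\in\mathcal F$. Then $\pi(x)$ is the first input of an admissible plan $\tilde z$ with $J(x,\tilde z)\le V(x)+\gamma$. Consequently $\pi(x)\in\mathcal U$, $x^+:=f(x,\pi(x))\in\mathcal F$, and*

$$V(x^+)\le V(x)-\ell(x,\pi(x))+\gamma .\tag{14}$$

*Proof.* By Lemma 3, the plan $z=z^{\rm nn}$ satisfies $c(z)\ge\boldsymbol t-6\bar e^2\ge0$ and $\|E_x(z)\|\le2\zeta$. Let $\tilde z$ be given by Lemma 1. Its first input is $\pi(x)$, because $\Delta_0=0$.

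The components of $g^x$ and $g^u$ are $1$-Lipschitz. Hence, for $i<N$, the rows of stage $i$ of $\tilde z$ are at least $t_i-6\bar e^2-\Delta_i=t_{i-1}$.

The terminal row of $z$ gives

$$0\le\|\bar x_N\|_P^2\le\alpha-2\sqrt{\alpha\lambda_P}\,\Delta_N .$$

Thus $\sqrt{\lambda_P}\Delta_N\le\sqrt\alpha/2$ and $\|\bar x_N\|_P\le\sqrt\alpha-\sqrt{\lambda_P}\Delta_N$. It follows that $\|\tilde x_N\|_P\le\sqrt\alpha$, so $\tilde z$ is admissible.

In particular $\tilde z$ is feasible for Problem 1, and $\|\tilde z\|_M^2\le\bar V$. Convexity of $\|\cdot\|_M^2$ gives

$$J(x,\tilde z)\le J(x,z)+2\|\tilde z\|_M\|\tilde z-z\|_M .$$

Since $\|\tilde z-z\|_M^2\le\lambda_M\sum_i\Delta_i^2$, Lemma 3 bounds the right-hand side by $V(x)+\gamma$. Now apply Lemma 4. $\square$

The plan $\tilde z$ is used only in the analysis and is never computed online.

#### 3.3.3 Stability

**Theorem 2 (Exponential Stability and Performance).** *Let Assumptions 1–4 and (7) hold. Let $0<a\le\alpha$ satisfy*

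$$\gamma<qa,\tag{15}$$

*and apply*

$$u_k=\begin{cases}\pi(x_k),&V_f(x_k)>a,\\ Kx_k,&V_f(x_k)\le a.\end{cases}$$

*Then, for every $x_0\in\mathcal F$ and $k\ge0$, we have $x_k\in\mathcal F\subseteq\mathcal X$, $u_k\in\mathcal U$ and*

$$\|x_k\|_Q^2\le\frac\sigma q\,\rho^k\|x_0\|_Q^2,\qquad \rho:=1-\frac1\sigma\Big(1-\frac\gamma{qa}\Big)<1 .$$

*If $2\gamma\le q\alpha$ and $a=2\gamma/q$, then also*

$$\sum_{k=0}^\infty\ell(x_k,u_k)\le V(x_0)+\gamma\Big(1+\frac2q+2\sigma\ln\frac{\bar V}{2\gamma}\Big).\tag{16}$$

*Proof.* Let $T$ be the first time at which $V_f(x_T)\le a$. Before $T$, the constraints hold by Theorem 1, and $\|x_k\|_Q^2>qa$. Hence (14) and (12) give

$$V(x_{k+1})\le V(x_k)-\Big(1-\frac\gamma{qa}\Big)\|x_k\|_Q^2\le\rho V(x_k)\qquad(k<T).$$

Since $V(x_k)>qa$ for $k<T$, the time $T$ is finite. Moreover $\|x_k\|_Q^2\le\sigma\rho^k\|x_0\|_Q^2$ for $k\le T$.

By (2), the set $\{V_f\le a\}\subseteq\mathcal F$ is invariant under the terminal law, and the constraints hold there. For $k\ge T$,

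$$\|x_k\|_Q^2\le V_f(x_k)\le(1-q)^{k-T}\|x_T\|_Q^2/q .$$

Because $1/\sigma\le q$, we have $1-q\le\rho$. This proves the exponential bound.

Now let $a=2\gamma/q$, so that $\rho=1-1/(2\sigma)$. For $k<T$ we have $2\gamma<V(x_k)\le e^{-k/(2\sigma)}\bar V$. Therefore $T\le1+2\sigma\ln(\bar V/(2\gamma))$. Summing (14) bounds the cost before $T$ by $V(x_0)+T\gamma$. Summing (2) bounds the remaining cost by $V_f(x_T)\le2\gamma/q$. $\square$

**Remark 2 (Comparison with First-Order Conditions).** Take $\epsilon=0$ and $a=\alpha$. Then (15) has the same right-hand side as the condition of [1, Theorem 6], whose left-hand side is of order $\bar e$. Here $\gamma$ and all margins are $o(\bar e)$, and they are $O(\bar e^2)$ if $f'$ is Lipschitz. The margins of [1] are of order $\bar e$. For polytopic constraints and small $\bar e$, the set $\mathcal F$ therefore contains the region of attraction obtained in [1].

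Suppose that $f'$ is Lipschitz and $v>1$. By (5), (6) and (13), the margins are $O(v^N\bar e^2)$ and $\gamma=O(\sqrt N\,v^N\bar e^2)$, with constants independent of $N$. Thus (7) and (15) hold for

$$\bar e\le c_0N^{-1/4}v^{-N/2},$$

with $c_0>0$ independent of $N$. In comparison, [1, Theorem 3] and [5, Assumption 4] require $\bar e=O(v^{-N})$. Here $\bar e$ bounds the norm of the whole output, and passing to a componentwise bound costs a further factor of order $\sqrt N$.

**Remark 3 (Tubes).** The proofs use the numbers $\Delta_i$ only through the conclusion of Lemma 1, with $\Delta_0=0$. Suppose that a Lipschitz tracking feedback contracts a metric equivalent to the Euclidean one, uniformly around all reference pairs in $\mathcal X\times\mathcal U$. Generating $\tilde z$ with this feedback gives $\Delta_i=O(\zeta)$ uniformly in $i$, for small $\zeta$, by a geometric series. If $f'$ is Lipschitz, the margins and $\gamma-\epsilon$ are then $O(N\bar e^2)$ uniformly in $N$. The margins are thus of smaller order than those of tube-based designs when $N\bar e$ is small.

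**Remark 4 (Verification).** The conclusions about a given trajectory need Assumption 4 only at the states where $\pi$ is used. The sampling tests of [1, 3] can therefore be applied to the label error. Furthermore, the proof that $\tilde z$ is admissible uses only part 1) of Lemma 3. Under (7), the online test $W_c\le1$ thus certifies $\pi(x)\in\mathcal U$ and $x^+\in\mathcal F$ for an arbitrary network.

Yu et al. [1] point to the transient caused by switching as a drawback of the dual-mode law. For small errors it can be avoided by blending with a linear-quadratic law, an idea related to [19]. Consider the unconstrained problem with the same weights and horizon for the linearization of (1) at the origin. Let $K_Nx$ be its first optimal input.

**Theorem 3 (Stability without Switching).** *Let Assumptions 1–3 hold. For all sufficiently small $\bar e$ and $\epsilon$, and every network satisfying Assumption 4, the law*

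$$u=\chi\,\pi(x)+(1-\chi)K_Nx,\qquad \chi:=\min\Big\{1,\max\Big\{0,\frac{\|x\|_Q^2}{4\gamma}-1\Big\}\Big\},$$

*takes values in $\mathcal U$ on $\mathcal F$ and keeps $\mathcal F$ invariant. For $x_0\in\mathcal F$ it gives*

$$\|x_k\|_Q^2\le\sigma\Big(1-\frac1{2\sigma}\Big)^k\|x_0\|_Q^2,\qquad \sum_{k=0}^\infty\ell(x_k,u_k)\le V(x_0)+O\Big(\gamma\ln\frac1\gamma\Big).$$

*The law is continuous on $\mathcal F$ if $h$ is continuous.*

*Proof.* As $\bar e,\epsilon\to0$, the margins and $\gamma$ tend to zero. We may therefore assume (7) and $t_{N-1}\le m_f/2$. We claim that, for $x\in\mathcal F$,

$$u\in\mathcal U,\qquad f(x,u)\in\mathcal F,\qquad V(f(x,u))\le V(x)-\tfrac12\ell(x,u).\tag{17}$$

If $\|x\|_Q^2\ge8\gamma$, then $\chi=1$ and (17) follows from Theorem 1.

Let $\|x\|_Q^2<8\gamma$. For an input sequence $\boldsymbol u$, denote by $J_f(x,\boldsymbol u)$ and $J_L(x,\boldsymbol u)$ its cost under (1) and under the linearization. Differentiability at the origin gives

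$$J_f(x,\boldsymbol u)=J_L(x,\boldsymbol u)+o(\|x\|^2+\|\boldsymbol u\|^2).$$

Let $\boldsymbol u^L$ minimize $J_L(x,\cdot)$, let $\boldsymbol u^{\rm opt}$ solve Problem 2, and let $\tilde{\boldsymbol u}$ be the inputs of the plan in Theorem 1. Put $\boldsymbol u^\chi:=\chi\tilde{\boldsymbol u}+(1-\chi)\boldsymbol u^L$, whose first element is $u$.

If $\chi>0$, then $\gamma\le\|x\|_Q^2/4$. Hence, by (12) and $R\succ0$, the sequences $\boldsymbol u^{\rm opt}$ and, when $\chi>0$, $\tilde{\boldsymbol u}$ have norm at most $C\|x\|$, with $C$ independent of $\bar e$ and $\epsilon$. The same holds for $\boldsymbol u^L$, which is linear in $x$. Convexity of $J_L(x,\cdot)$ and optimality of $\boldsymbol u^L$ now give

$$\begin{aligned}J_f(x,\boldsymbol u^\chi)&\le\chi J_L(x,\tilde{\boldsymbol u})+(1-\chi)J_L(x,\boldsymbol u^{\rm opt})+o(\|x\|^2)\\&\le V(x)+\chi\gamma+o(\|x\|^2).\end{aligned}$$

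For small $\gamma$ this is at most $V(x)+\|x\|_Q^2/2$.

The plan generated by $\boldsymbol u^\chi$ has norm $O(\sqrt\gamma)$. For small $\gamma$, its state and input rows are therefore at least $m_f/2$, and it ends in $\mathcal X_f$. It is thus admissible, and Lemma 4 proves (17).

The exponential bound follows from (17) and (12). The first time $T$ with $\|x_T\|_Q^2<8\gamma$ is then $O(\ln(1/\gamma))$. The cost before $T$ is at most $V(x_0)+T\gamma$ by (14). The remaining cost is at most $2V(x_T)\le16\sigma\gamma$ by (17).

Finally, if $h$ is continuous, then so are $H$, $d_c$ and $W_c\le3/4$. Hence the projection (11) is continuous in $x$. $\square$

### 3.4 Regularity of the Labels

A larger tolerance would be of no use if it were obtained by magnifying the function to be learned. The next result excludes this under the usual conditions for Lipschitz continuity of the NMPC law. These conditions were not needed in Theorems 1–3.

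Recall that LICQ means linear independence of the rows of $E_x'$ and the active rows of $c'$. The strong second-order condition means that the Hessian of the Lagrangian is positive definite on the common kernel of $E_x'$ and the rows of $c'$ with positive multipliers. Strict complementarity is not assumed, so the active set may change.

**Proposition 1 (Uniformly Lipschitz Labels).** *Let $f,g^x,g^u$ be $C^2$ and $\omega(r)=Lr^2/2$. Suppose that Problem 1 has a unique minimizer $z^\circ$ at $x^\circ$, satisfying LICQ and the strong second-order condition. Then there are a neighborhood $\mathcal N$ of $x^\circ$ and a constant $C$ with the following property. For all small $\bar e$, there are feasible plans $z^*(x)$ of Problem 2, $x\in\mathcal N$, whose labels are $C$-Lipschitz in $x$ and which satisfy*

$$V^0(x)\le V(x)\le J(x,z^*(x))\le V^0(x)+C\bar e^2 .$$

*Proof.* Let $S(b,\tau):=(b+\sqrt{b^2+4\tau^2})/2$. This function is Lipschitz and nonnegative, with $S(b,\tau)-S(-b,\tau)=b$ and $S(b,\tau)S(-b,\tau)=\tau^2$. Consider the equations

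$$\begin{aligned}2Mz+E_x'(z)^\top\nu-c'(z)^\top S(-b,\tau)&=0,\\ E_x(z)&=0,\\ c(z)-\boldsymbol t-S(b,\tau)&=0\end{aligned}\tag{18}$$

in the unknowns $(z,\nu,b)$, with $(x,\boldsymbol t,\tau)$ as free parameters. For $\boldsymbol t=0$ and $\tau=0$, they are the Karush–Kuhn–Tucker conditions of Problem 1. At $x^\circ$ they are solved by $z^\circ$, its equality multiplier and $b^\circ=c(z^\circ)-\mu^\circ$, where $\mu^\circ$ is the inequality multiplier.

We use Clarke's implicit function theorem [20, Section 7.1]. It states that the zero set of a locally Lipschitz map is locally the graph of a Lipschitz function of the parameters, provided that every element of the generalized Jacobian at the given zero has an invertible block with respect to the unknowns.

A vector $(\dot z,\dot\nu,\dot b)$ in the kernel of such a block satisfies

$$H^\circ\dot z+E'^\top\dot\nu+c'^\top(I-\Theta)\dot b=0,\qquad E'\dot z=0,\qquad c'\dot z=\Theta\dot b .$$

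Here $H^\circ$ is the Hessian of the Lagrangian, and the Jacobians are taken at $(x^\circ,z^\circ)$. The matrix $\Theta$ is diagonal with entries in $[0,1]$, equal to $1$ where $b_j^\circ>0$ and to $0$ where $b_j^\circ<0$. Multiplying the first equation by $\dot z^\top$ gives

$$\dot z^\top H^\circ\dot z+\dot b^\top\Theta(I-\Theta)\dot b=0 .$$

The second term is nonnegative, and $c_j'\dot z=0$ whenever $\mu_j^\circ>0$. The second-order condition thus gives $\dot z=0$. Then $\Theta\dot b=0$, so $\dot b$ vanishes on the inactive rows, and LICQ gives $\dot b=0$ and $\dot\nu=0$. Hence (18) has a locally unique solution that is Lipschitz in $(x,\boldsymbol t,\tau)$.

The plan $z^0:=z(x,0,0)$ is feasible for Problem 1 and tends to $z^\circ$ as $x\to x^\circ$. By compactness and uniqueness of $z^\circ$, the global minimizers at $x$ also tend to $z^\circ$. By LICQ their multipliers converge. Local uniqueness in (18) then shows that $z^0$ is the global minimizer for $x$ near $x^\circ$.

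Now take $\boldsymbol t=O(\bar e^2)$ from (6) and $\tau=\sqrt\delta=2\bar e$, and set $z^*(x):=z(x,\boldsymbol t,\tau)$. This plan is feasible for Problem 2. With $\mu:=S(-b,\tau)$, we have $S(b_j,\tau)\mu_j=\delta$, and (8) becomes

$$w_j^*=S(b_j,\tau)+\delta-\frac{\mu_j}{1+\mu_j}.$$

The label is therefore Lipschitz in $x$, uniformly in $\bar e$.

Finally, $\mathcal L(z):=J(x,z)+\nu^\top E_x(z)-\mu^\top(c(z)-\boldsymbol t)$ is stationary at $z^*$. Its multipliers are uniformly bounded, and $\|z^*-z^0\|=O(\bar e)$. Consequently

$$J(x,z^*)-p\delta=\mathcal L(z^*)\le\mathcal L(z^0)+O(\bar e^2)\le V^0(x)+\mu^\top\boldsymbol t+O(\bar e^2),$$

which proves the cost bound. $\square$

At such an initial state, and with $\epsilon=O(\bar e^2)$, the right-hand side of (16) is $V^0(x_0)+O(\bar e^2\ln(1/\bar e))$. The usual cost guarantee $V^0(x_0)$ of the untightened NMPC is thus recovered up to this term.

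### 3.5 Sharpness of the Error Bounds

#### 3.5.1 Direct Application of the Network Output

Consider

$$x^+=(x^{(3)}+u,\ x^{(3)}-u,\ 0),\qquad \mathcal X=[-1,1]^3,\quad \mathcal U=[-1,1],$$

with $Q=\operatorname{diag}(4,1,1)$, $R=1$ and $N=2$. Assumptions 1–3 hold with $K=0$, $P=\operatorname{diag}(4,1,6)$, $\alpha=1/4$ and $m_f=1/2$. Take $\omega(r)=r^2/2$. Let $x_0=(0,0,1-\eta)$ with $0<\eta\le1/4$, and let $V_\infty$ be the optimal constrained infinite-horizon cost from $x_0$.

**Theorem 4 (First-Order Loss without Correction).** *For this system:*

*1) Let $u^*\in\mathbb R$ be any training target such that every input within $\bar e$ of $u^*$ gives $x_1\in\mathcal X$. Then $\eta\ge\bar e$, and one of these inputs leads to a closed-loop cost of at least $V_\infty+3\bar e$. This remains true if the input is clipped to $\mathcal U$.*

*2) If (7) holds and $\eta\ge16\bar e^2$, then $x_0\in\mathcal F$ and $V(x_0)\le V_\infty+120\bar e^2$.*

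*Proof.* Put $y:=1-\eta$. The successor lies in $\mathcal X$ exactly when $|u|\le\eta$, so clipping never turns an unsafe input into a safe one. After the first input $u$, the best continuation is zero input, and the total cost is

$$\Phi(u)=y^2+u^2+4(y+u)^2+(y-u)^2 .$$

On $[-\eta,\eta]$, the derivative $\Phi'(u)=12u+6y$ lies in $[3/2,15/2]$. Thus $V_\infty=\Phi(-\eta)$.

1) The hypothesis gives $[u^*-\bar e,u^*+\bar e]\subseteq[-\eta,\eta]$. Hence $\eta\ge\bar e$ and $u^*+\bar e\ge-\eta+2\bar e$, so $\Phi(u^*+\bar e)\ge V_\infty+3\bar e$.

2) Here $t_1=16\bar e^2\le\eta$. Take $\bar u_0=-\eta+t_1$ and $\bar u_1=0$. The two smallest slacks of stage $1$ are $t_1$ and $2\eta-t_1\ge t_1$, the input slacks are at least $3/4$, and $\bar x_2=0$. The plan is feasible for Problem 2 and costs $\Phi(-\eta+t_1)\le V_\infty+120\bar e^2$. $\square$

Thus, in this example, direct application loses order $\bar e$ in both region and cost, whatever robust design generates the targets. The proposed controller loses $O(\bar e^2)$ in region and, by (16) with $\epsilon=O(\bar e^2)$, loses $O(\bar e^2\ln(1/\bar e))$ in cost.

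#### 3.5.2 Layers with Few Model Evaluations

An *$n$-query layer* is a deterministic rule that knows all problem data except $f$. It receives $x$ and the network output, evaluates $(f,f')$ at no more than $n$ adaptively chosen points, and returns an input. Its other computations are unrestricted. The layer (11) uses $N$ queries.

Fix $n$ and $\eta>0$ with $(n+3)\sqrt\eta\le1/2$. For each $u_c\in\mathbb R^2$ with $\|u_c\|=(n+2)\sqrt\eta$, define

$$\begin{aligned}f(x,u)&:=\big(\phi(x^{(1)})+(b_0+\beta(u))\sin x^{(2)},\ 0\big),\\ \beta(u)&:=\eta-2\eta\max\{0,\,1-\|u-u_c\|^2/\eta\}^2 .\end{aligned}\tag{19}$$

Let $\mathcal X=[-4,4]^2$, and let $\mathcal U$ be the unit disc, described by $g^u(u)=\sqrt2-\sqrt{1+\|u\|^2}$. Take $Q=R=I$, $P=\operatorname{diag}(1,18)$, $K=0$, $\alpha=1$ and $x_0=(3,\pi/2)$. Two cases are considered.

(i) *Small margin:* $N=2$, $b_0=4$ and $\phi=0$.

(ii) *Long horizon:* $\eta=2^{3-N}$, $b_0=0$, and $\phi(y)$ equals $0$ for $y\le1$, $(y-1)^2$ for $1\le y\le2$, and $2y-3$ for $y\ge2$.

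**Theorem 5 (Optimality of the Square Root).** *There is an absolute constant $c_0>0$ such that, in both cases, the following holds with $\bar e=c_0N^{-1/4}\sqrt\eta$ and $\epsilon=0$.*

*1) Every system (19) satisfies Assumptions 1–3, (7), $\gamma<q\alpha$ and $x_0\in\mathcal F$. Hence Theorem 2 applies to every network satisfying Assumption 4.*

*2) Keep this Problem 2 and these labels. For every $n$-query layer there are a system (19) and a network output, within $(n+3)\sqrt\eta$ of the label of an optimal plan at $x_0$, for which the returned input makes a constraint violation unavoidable.*

*Proof.* 1) We have $|\beta|\le\eta\le1/36$ and $\|\beta'\|\le8\sqrt\eta$, and $\beta'$ is $16$-Lipschitz. Also $\phi'$ is $2$-Lipschitz. So $f'$ is Lipschitz with an absolute constant $L$, and we take $\omega(r)=Lr^2/2$. In case (i), one can take $v=5$. In case (ii), one can take $v=\sqrt{4+\eta^2}$, and then $v^N\le2^{N+1}$.

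On $\mathcal X_f$ we have $\phi(x^{(1)})=0$ and

$$V_f(f(x,0))\le17(x^{(2)})^2=V_f(x)-\|x\|^2 .$$

Thus Assumption 3 holds with $m_f=1/4$.

Apply $u_c$ at $x_0$ and zero inputs afterwards. In case (i), this gives $x_1=(4-\eta,0)$ and $x_2=0$, and all rows of $c$ are at least $\eta$. The margins and $\gamma$ are at most $Cc_0^2\eta$, with $C$ absolute.

In case (ii), it gives $x_k=(3-2^{k-1}\eta,0)$ for $1\le k<N$ and $x_N=0$, and all rows of $c$ are at least $1/36$. As in Remark 2, the margins and $\gamma$ are at most $C\sqrt N\,2^N\bar e^2=8Cc_0^2$. A small $c_0$ proves the claim in both cases.

2) The argument uses a resisting oracle, as in [21]. Let $\mathcal D(u_c)$ be the closed disc with center $u_c$ and radius $\sqrt\eta$. Inputs after the first do not affect the state, since $x_k^{(2)}=0$ for $k\ge1$. If $u_0\notin\mathcal D(u_c)$, then $\beta(u_0)=\eta$. This gives $x_1^{(1)}=4+\eta$ in case (i) and $x_{N-1}^{(1)}=5$ in case (ii), so a constraint is violated.

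An optimal plan therefore has $\bar u_0\in\mathcal D(u_c)$, and its later inputs are zero. Rotating $u_c$ and $\bar u_0$ together preserves optimality and leaves all other entries of the label unchanged. Let the network output be this label with $\bar u_0$ replaced by zero. For *every* $u_c$, this one vector is within $(n+3)\sqrt\eta$ of the label of an optimal plan.

Choose $n+2$ equally spaced centers $u_c$. Their mutual distances are at least

$$2(n+2)\sqrt\eta\,\sin\frac\pi{n+2}\ge4\sqrt\eta,$$

so their discs are disjoint. Answer all queries of the layer as if $\beta\equiv\eta$. The queried inputs and the returned input are at most $n+1$ points, so they all miss one of the discs. For the corresponding system, all answers were correct, and the returned input lies outside $\mathcal D(u_c)$. $\square$

For fixed $n$, case (i) shows that a margin $\eta$ cannot in general absorb errors of larger order than $\sqrt\eta$. For $n$ polynomial in $N$, case (ii) shows that the rate $v^{-N/2}$ cannot in general be improved by more than a polynomial factor.

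## 4 Numerical Example

This section evaluates the conditions of Theorem 2 for the benchmark of [1]. It is a calculation of the admissible error, and no network is trained.

### 4.1 System and Original NMPC

The dynamics are

$$f(x,u)=\begin{bmatrix}x^{(1)}+0.1x^{(2)}+0.08u+0.02\,ux^{(1)}\\ x^{(2)}+0.1x^{(1)}+0.08u-0.08\,ux^{(2)}\end{bmatrix},$$

with $\mathcal X=[-2,2]^2$, $\mathcal U=[-2,2]$, $Q=0.5I$, $R=1$ and $N=5$. From [1] we take $v=1.20143$ and the terminal ingredients

$$K=\begin{bmatrix}-1.4919&-4.4429\end{bmatrix},\quad P=\begin{bmatrix}16.265091&13.352488\\13.352488&46.230942\end{bmatrix},\quad\alpha=8,$$

together with the decrease property reported there.

These data give $\lambda_M=\lambda_P\approx51.32$, $q\alpha\approx0.0779$ and $\bar V=48$. On $\mathcal X_f$, we have $|Kx|\le(\alpha KP^{-1}K^\top)^{1/2}<1.86$, and both state coordinates are below $0.81$ in modulus. Hence one can take $m_f=0.14$. The linearization remainder for $d=(d_x,d_u)$ has norm at most $0.08|d_u|\|d_x\|$, so (3) holds with $\omega(r)=0.04r^2$.

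### 4.2 Admissible Approximation Error

Formulas (5), (6) and (13) give

$$t_4\le34\,\bar e^2,\qquad 2\lambda_Pt_5\le713\,\bar e^2,\qquad \gamma\le\epsilon+478\,\bar e^2 .$$

Thus (7) and (15) hold with $a=\alpha$, $\bar e=10^{-2}$ and any $\epsilon\le0.02$.

| | Yu et al. [1] | This paper |
|---|---|---|
| Network outputs | 5 | 42 |
| Sufficient error per output | $2.6\times10^{-4}$ | $1.5\times10^{-3}$ |
| Corresponding error norm | $5.8\times10^{-4}$ | $10^{-2}$ |
| Largest input tightening at that error | $2.8\times10^{-4}$ | $3.4\times10^{-3}$ |

If instead $\bar e=2.6\times10^{-4}$ is prescribed, the largest input tightening is about $2.3\times10^{-6}$.

## 5 Conclusions

A network that predicts states and transformed slacks along with the inputs can be corrected by one closed-form step. For dynamics with Lipschitz Jacobian, the constraint tightening and the stability condition then depend on the square of the approximation error, without any regularity assumption on the optimizer. The closed loop is exponentially stable, and for small errors the control law can be made continuous. For the same labels, the dependence on the margin and the exponential rate in the horizon are optimal among deterministic layers with few model evaluations.

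The analysis assumes an exact model and exact arithmetic. As in [1], the uniform error bound is a hypothesis, and a continuous network may be unable to meet it where near-optimal plans jump. Uniform Lipschitz continuity of the labels has been proved only near strongly regular solutions.
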